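# Defeasible Logics between Individual Defeat and Team Defeat

Claude

*Autonomous unpublished manuscript*

**Abstract**

Defeasible logics usually settle conflicts in one of two ways. Either a single rule must override every opposing rule (individual defeat), or the rules for a conclusion may share this work (team defeat). We ask what else is possible. Three simple postulates admit a continuum of defeat policies, each giving coherent and consistent logics. Among these policies, we prove that the two familiar ones are the only ones that are modular, the only ones decidable in one pass over the priorities with subquadratic memory, and the only ones maintainable in constant worst-case time as priorities change. Among policies that ignore the priorities held by the opposing side, a counting postulate singles out a scale joining the two: the thresholds on the value of a zero-sum game. At each rational interior threshold propositional inference takes polynomial time, yet simulation by the logics at either end, under addition of rules, requires theories of size $2^{n^{\Omega(1)}}$. All lower bounds are unconditional.

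## Introduction

Non-monotonic logics embody design decisions, and different applications call for different decisions. Antoniou, Billington, Governatori and Maher (2000) responded with a framework in which a defeasible logic is adjusted by editing a meta-program. They exhibited two independent adjustments. Ambiguity may be blocked or propagated, and team defeat may be present or absent.

The second adjustment has remained a two-way choice in the later work on this family that we know of (Billington et al. 2010; Governatori and Maher 2017; Maher et al. 2020). Yet other settings are easy to imagine. A team might be limited to three rules. Or each opposing rule might have to be overridden by a majority of the team. Are the two standard settings special, or merely the first that came to mind?

In this paper we show that they are special, and we study what lies between them. We call a way of settling conflicts a *policy* if it ignores duplicated rules, is monotonic, and follows the priority in a conflict between two rules. Our main theorem shows that individual and team defeat are the only policies with any one of three properties: modularity, one-pass evaluation in subquadratic memory, and constant-time updating.

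We say more about *one-sided* policies, which consult only the priorities favouring the conclusion. Just the standard two can be defined by meta-programs with two rule variables per clause, under Kunen's or the well-founded semantics. A postulate that allows counting gives exactly the *quota* policies, of which majority defeat is one.

Maher (2012; 2013) gave polynomial simulations between team and individual defeat, which suggests that the form of defeat adds no expressive power. We show that this fails at every interior point of the quota scale, for simulation under addition of rules.

The next section fixes notation. We then introduce policies and characterize the standard two. After that we develop the quota logics, and extend the inclusion theorem of (Antoniou et al. 2000) to all policies.

## Defeasible Logics

### Theories and Conclusions

A *defeasible theory* $D=(F,R,>)$ consists of facts, named rules, and an acyclic superiority relation on the rules. We call the pairs in $>$ *priorities*. All theories are finite and propositional.

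A rule $r$ has a set $A(r)$ of antecedents and is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\rightsquigarrow$). We write $R[q]$ for the rules with head $q$, and ${\sim}q$ for the complement of $q$.

A *conclusion* has the form $+d\,q$ or $-d\,q$, where $d$ is a tag. A *derivation* is a finite sequence of conclusions, each justified by an inference rule from the set $P$ of its predecessors. For definite provability the rules are:

- $+\Delta q$: $q\in F$, or some strict rule for $q$ has $+\Delta a\in P$ for all its antecedents $a$.
- $-\Delta q$: $q\notin F$, and every strict rule for $q$ has $-\Delta a\in P$ for some antecedent $a$.

The other inference rules will refer to the *applicable* and the *live* rules:

$$App_d(q)=\{r\in R[q] : +d\,a\in P \text{ for all } a\in A(r)\},$$
$$Live_d(q)=\{r\in R[q] : -d\,a\notin P \text{ for all } a\in A(r)\}.$$

A logic is *coherent* if it never proves both $+d\,q$ and $-d\,q$. It is *consistent* if its main tag proves both $q$ and ${\sim}q$ only when $+\Delta q$ and $+\Delta{\sim}q$ are provable.

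### Contests

A *contest* $X$ consists of disjoint non-empty finite sets $T$ of *supporters* and $S$ of *opponents*, with an acyclic relation $>$ contained in $(T\times S)\cup(S\times T)$. It corresponds to the theory $D_X$ that has these priorities, a rule $t:\ \Rightarrow q$ for each supporter, and a rule $s:\ \Rightarrow\neg q$ for each opponent.

We view $X$ as a matrix with rows $T$ and columns $S$. The entry $X(t,s)$ is $1$ if $t>s$, is $-1$ if $s>t$, and is $0$ otherwise. When $t>s$ we say that $t$ *beats* $s$. A contest is *plain* if it has no entry $-1$.

Individual defeat proves $q$ when some row consists of 1s. Team defeat proves $q$ when every column contains a 1. We denote these classes of contests by $\mathit{ind}$ and $\mathit{team}$.

**Example 1** Let $M_k$ be the $k\times k$ identity matrix, and let $N_k$ have 0 on the diagonal and 1 elsewhere. Thus

$$M_2=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad N_3=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

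For $k\ge2$ both $M_k$ and $N_k$ belong to $\mathit{team}$ but not to $\mathit{ind}$. The contest $M_2$, which is $N_2$ up to renaming, is the conflict in Example 2 of (Antoniou et al. 2000).

## A Framework of Defeat Policies

### Three Postulates

A *policy* is a class $\pi$ of contests, closed under renaming of rules, that satisfies the following postulates. Its members are *won* and the other contests are *lost*. We refer to this as the *verdict*.

1. *Duplication.* Adding a copy of a row or of a column does not change the verdict.
2. *Monotonicity.* A won contest stays won if a row is added, a column is deleted, or an entry is increased, provided the result is a contest.
3. *Priority.* A $1\times1$ contest is won iff its entry is 1.

Duplication says that stating a rule twice does not strengthen it, so we are not modelling accrual of reasons. Note also that a contest records no priorities between rules on the same side.

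Policies are conveniently described by an ordering. Let $X$ have rows $T$ and columns $S$, and let $X'$ have rows $T'$ and columns $S'$. We write $X\le X'$ if there are maps $f:T\to T'$ and $g:S'\to S$ such that

$$X(t,g(s'))\le X'(f(t),s')\qquad\text{for all } t\in T,\ s'\in S'.$$

For plain contests, such pairs of maps are the Tukey morphisms of set theory (Vojtáš 1993), studied for finite relations by Barton, Coskey and Ellis (2023).

**Lemma 1** *A class of contests is a policy iff it is closed upwards under $\le$ and satisfies Priority.*

*Proof.* Each operation in Monotonicity moves upwards. Renaming and duplication give comparisons in both directions. This proves sufficiency.

Conversely, let $X$ be won under a policy, and let $f,g$ witness $X\le X'$. Define contests on $T\times S'$ by $U(t,s')=X(t,g(s'))$ and $V(t,s')=X'(f(t),s')$. The contest $U$ arises from $X$ by deleting and duplicating columns, so it is won.

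To pass from $U$ to $V$, first raise to 0 each entry $-1$ that is not $-1$ in $V$, and then insert the missing 1s. Each intermediate relation is contained in that of $U$ or that of $V$, and so is acyclic. Hence $V$ is won. Finally, $X'$ arises from $V$ by removing duplicate rows and adding rows. ∎

It follows directly that $\mathit{ind}$ and $\mathit{team}$ are policies. They are the extreme ones.

**Lemma 2** *Let $X$ be a contest with $k$ rows.*

1. *If $X\in \mathit{ind}$ then $(1)\le X$. Otherwise $X\le N_k$.*
2. *If $X\notin \mathit{team}$ then $X\le(0)$.*
3. *If $X\in \mathit{team}$ then some row of $X$ has no $-1$. If $X$ is also plain, then $M_k\le X$.*

*Hence $\mathit{ind}\subseteq\pi\subseteq \mathit{team}$ for every policy $\pi$.*

*Proof.* For $(1)\le X$, let $f$ pick a row of 1s. For $X\le N_k$, let $f$ be the identity and let $g(j)$ be a column not beaten by row $j$. For $X\le(0)$, let $g$ pick a column with no 1.

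If every column contains a 1 and every row contains a $-1$, then every rule has a superior, contradicting acyclicity. For $M_k\le X$, let $f$ be the identity and let $g(s)$ be the index of a row that beats $s$. ∎

We call a policy *intermediate* if it is neither $\mathit{ind}$ nor $\mathit{team}$. We call it *one-sided* if replacing every $-1$ by 0 never changes the verdict. Both standard policies are one-sided.

### The Logics of a Policy

For $T\subseteq R[q]$ and $S\subseteq R[{\sim}q]$, let $T^\circ$ be $T$ without its defeaters. We write $\pi(T,S)$ if $T^\circ\neq\emptyset$ and either $S=\emptyset$ or the contest induced by $>$ between $T^\circ$ and $S$ is won. We write $\mathit{unb}(T,S)$ if some member of $T^\circ$ has no superior in $S$.

Both conditions survive enlarging $T$ and shrinking $S$. By Lemma 2, $\pi(T,S)$ implies $\mathit{unb}(T,S)$.

The *blocking logic* of $\pi$ has the following inference rules.

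- $+\partial q$: $+\Delta q\in P$, or both $-\Delta{\sim}q\in P$ and $\pi(App_\partial(q),Live_\partial({\sim}q))$.
- $-\partial q$: $-\Delta q\in P$, and either $+\Delta{\sim}q\in P$ or not $\pi(Live_\partial(q),App_\partial({\sim}q))$.

The *propagating logic* of $\pi$ has a main tag $\delta$ and a support tag $\sigma$.

- $+\delta q$: $+\Delta q\in P$, or both $-\Delta{\sim}q\in P$ and $\pi(App_\delta(q),Live_\sigma({\sim}q))$.
- $-\delta q$: $-\Delta q\in P$, and either $+\Delta{\sim}q\in P$ or not $\pi(Live_\delta(q),App_\sigma({\sim}q))$.
- $+\sigma q$: $+\Delta q\in P$, or $\mathit{unb}(App_\sigma(q),Live_\delta({\sim}q))$.
- $-\sigma q$: $-\Delta q\in P$, and not $\mathit{unb}(Live_\sigma(q),App_\delta({\sim}q))$.

We attach $\pi$ as a subscript when needed. The policies $\mathit{team}$ and $\mathit{ind}$ give the four *standard logics* of (Antoniou et al. 2000), where $\delta_{\mathit{team}}$ and $\delta_{\mathit{ind}}$ are written $\partial_a$ and $\partial_{a,ntd}$. Both logics of $\pi$ prove $q$ from $D_X$ iff $X\in\pi$.

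The Principle of Strong Negation of that paper requires each negative inference rule to be the De Morgan dual of the positive one, with the signs of conclusions exchanged.

**Proposition 3** *Both logics of every policy satisfy the Principle of Strong Negation, and are coherent and consistent.*

*Proof.* The condition $\pi(App_d(q),Live_e({\sim}q))$ can be written as follows: there are $T,S$ with $\pi(T,S)$ such that every rule in $T$ has all its antecedents $+d$, and every rule in $R[{\sim}q]\setminus S$ has an antecedent $-e$. The dual says that whenever $\pi(T,S)$ holds, $T\not\subseteq Live_d(q)$ or $App_e({\sim}q)\not\subseteq S$. This is the failure of $\pi(Live_d(q),App_e({\sim}q))$. The same applies to $\mathit{unb}$, and the remaining parts of the rules are visibly dual.

Every inference condition persists as $P$ grows, so derivations can be concatenated. If $P$ contains no opposite conclusions, then $App_d\subseteq Live_d$ for every $d$, and the conditions for $+d\,q$ and $-d\,q$ cannot both hold. Thus no derivation has a first line that is opposite to an earlier one. This gives coherence.

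Suppose a derivation contains $+\partial q$ and $+\partial{\sim}q$. If it contains $+\Delta q$, then $-\Delta q$ is unprovable, so $+\partial{\sim}q$ came from $+\Delta{\sim}q$. The case of $+\Delta{\sim}q$ is symmetric. Otherwise both conclusions came from $\pi$. The applicable strict and defeasible rules for $q$ and ${\sim}q$ then form a non-empty set of live rules. Since $\pi\subseteq \mathit{team}$, each has a superior in this set, contradicting acyclicity.

Consistency of $\delta$ follows from $+\delta_\pi\subseteq+\partial_\pi$, which is proved independently in Theorem 10. ∎

So the established design criteria do not favour any policy.

### The Two Standard Policies

A knowledge engineer may replace two conflicting rules by two groups of more detailed rules. Let $Y$ be a contest with a chosen row $t$ and column $s$, and let $Z$ be a contest with new rows $I$ and new columns $J$. The *substitution* $Y[Z]$ replaces $t$ by $I$ and $s$ by $J$. On $I\times J$ its entries are those of $Z$. Elsewhere they are those of $Y$, reading members of $I$ as $t$ and members of $J$ as $s$.

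A policy is *modular* if only the outcome of the inner conflict matters. That is, whenever $Z$ and $Z'$ have the same verdict and both $Y[Z]$ and $Y[Z']$ are acyclic, these two also have the same verdict.

We also consider two computational tasks, in which $n$ rules and their sides are known in advance.

- A *one-pass algorithm* is deterministic. It reads the priorities, each listed once and in arbitrary order, and then gives the verdict.
- A *dynamic algorithm* reports the verdict after each insertion or deletion of a priority, the relation remaining acyclic. It uses memory words of $O(\log n)$ bits.

**Theorem 4** *The following are equivalent for a policy $\pi$.*

1. *$\pi$ is individual defeat or team defeat.*
2. *$\pi$ is modular.*
3. *$\pi$ has a one-pass algorithm using $o(n^2)$ bits.*
4. *$\pi$ has a dynamic algorithm with constant worst-case time per change.*

*The standard policies need only $O(n\log n)$ bits in one pass. Every intermediate policy needs $\Omega(n^2)$ bits in one pass, and worst-case time $\Omega(\log n/\log\log n)$ per change.*

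The theorem concerns only the theories $D_X$. It therefore applies to any logic whose verdicts on these theories satisfy the postulates, however that logic is defined.

For the lower bounds we have no description of $\pi$ to work with. It need not even be computable. We first find one priority on which a verdict depends, and then build a switching device around it.

**Lemma 5** *Let $\pi$ be intermediate. There is a lost contest $Y$, with rows $t\ne u$ and columns $s\ne w$, such that*

$$Y(t,s)=0,\qquad Y(u,s)=1,\qquad Y(t,w)=0,$$

*and such that raising $Y(t,s)$ to 1 gives a won contest $Y^+$.*

*Proof.* Choose $X\in \mathit{team}\setminus\pi$ and $X'\in\pi\setminus \mathit{ind}$. By duplication we may assume that $X$ has $k$ columns and $X'$ has $k$ rows, for the same $k$. Then $N_k$ is won, by Lemma 2.

Add $k$ rows of zeros to $X$. The result is below $X$ in the ordering, since the new rows can be mapped to a row of $X$ with no $-1$. So it is lost.

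Now raise entries of the new rows, one at a time, until they form $N_k$. No cycle appears, because the new rules have no superiors. The final contest is $N_k$ with rows added, so it is won.

Let $(t,s)$ be the entry at which the verdict changes, and let $Y$ be the contest just before. Take for $u$ a row of $X$ that beats $s$. Take for $w$ the column in which row $t$ of $N_k$ has its zero. ∎

Fix such $Y,t,u,s,w$, and make all substitutions at $(t,s)$. Let $Z$ be plain, with rows $I$ and columns $J$, and *select* non-empty sets $I_0\subseteq I$ and $J_0\subseteq J$. Define $G(Z,I_0,J_0)$ like $Y[Z]$, with two changes outside the block $I\times J$: an unselected row of $I$ copies $u$ instead of $t$, and an unselected column of $J$ consists of 1s.

**Lemma 6** *$G=G(Z,I_0,J_0)$ is a contest. It has the same verdict as $Y[Z_0]$, where $Z_0$ is the restriction of $Z$ to $I_0\times J_0$.*

*Proof.* Unselected columns are superior to nothing, so they lie on no cycle. Delete them. Then map $I_0$ to $t$, $I\setminus I_0$ to $u$, and $J_0$ to $s$, fixing the other rules. Every priority goes to a priority of $Y^+$. So $G$ is acyclic, as is its submatrix $Y[Z_0]$.

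For $Y[Z_0]\le G$, let $f$ be the inclusion, and let $g$ send unselected columns to $w$ and fix the others. Consider an unselected column of $G$. In a row outside $I$ its entry is 1. In a row of $I_0$ its entry is at least $0=Y(t,w)$. So the required inequality holds.

For $G\le Y[Z_0]$, let $g$ be the inclusion, and let $f$ send unselected rows to $u$ and fix the others. An unselected row agrees with $u$ outside $J$, and $u$ has entry 1 throughout $J_0$. Lemma 1 completes the proof. ∎

We will use one published lower bound. In the *existential marked ancestor problem*, the nodes of a fixed rooted tree with $m$ nodes are marked and unmarked, and a query asks whether a given node has a marked ancestor. In the cell-probe model with $b$-bit words, the worst-case update and query times satisfy

$$t_q=\Omega\bigl(\log m/\log(t_u\,b\log m)\bigr)$$

(Alstrup, Husfeldt and Rauhe 1998). This model charges only for memory accesses, and preprocessing of the tree is free.

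*Proof of Theorem 4.*

*(1) implies (2).* We have $Y[Z]\in \mathit{team}$ iff every column of $Y$ other than $s$ contains a 1, and either column $s$ contains a 1 outside row $t$ or $Z\in \mathit{team}$. We have $Y[Z]\in \mathit{ind}$ iff some row of $Y$ other than $t$ consists of 1s, or row $t$ consists of 1s outside column $s$ and $Z\in \mathit{ind}$. In both cases only the verdict on $Z$ is used.

*(2) implies (1).* The contests $(-1)$ and $(0)$ are both lost, so modularity makes $\pi$ one-sided. Substitution at a diagonal entry gives

$$M_k[M_2]=M_{k+1},\qquad N_k[N_2]=N_{k+1}.$$

If $M_2$ is won, it has the verdict of $(1)$. By induction every $M_k$ is then won, and $\pi=\mathit{team}$ by Lemma 2 and one-sidedness. If $M_2$ is lost, then $N_2$ has the verdict of $(0)$. By induction every $N_k$ is then lost, and $\pi=\mathit{ind}$ by Lemma 2.

*(1) implies (3) and (4).* Keep the number of 1s in each row and each column, the number of rows consisting of 1s, and the number of columns with no 1. This takes $O(n\log n)$ bits and constant time per change.

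*The memory bound.* Let $\pi$ be intermediate, and let $Z$ range over the plain $m\times m$ contests. Then $G$ has $n=2m+O(1)$ rules. Present the priorities of $Z$ first.

Suppose two contests $Z,Z'$ that differ at $(i,j)$ leave the algorithm in the same state. Continue with the priorities outside the block for $I_0=\{i\}$ and $J_0=\{j\}$. These do not depend on $Z$. By Lemma 6, one resulting contest has the verdict of $Y$ and the other that of $Y^+$, so the algorithm errs on one of them. It therefore needs $2^{m^2}$ states, and hence $\Omega(n^2)$ bits.

*The time bound.* Again let $\pi$ be intermediate. For plain contests, $Z\le Z'$ implies $Y[Z]\le Y[Z']$, by extending the two maps with the identity. Recall that $Y[(0)]$ is lost and $Y[(1)]$ is won.

Given a tree with node set $V$, let $K_0$ be the current set of marked nodes, and let $K_v$ be the set of ancestors of $v\in V$. There are two cases.

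Suppose first that $Y[M_2]$ is lost. Take $I=V$ and $J=V\cup\{0\}$, with $Z(i,j)=1$ iff $i\in K_j$. Keep all rows and column 0 selected. To query $v$, select column $v$ as well.

- If $K_0\cap K_v\ne\emptyset$, then $Z_0$ has a row of 1s. So $(1)\le Z_0$, and $G$ is won.
- Otherwise each row of $Z_0$ contains at most one 1. So $Z_0\le M_2$, and $G$ is lost.

Suppose instead that $Y[M_2]$ is won. Take $I=V\cup\{0\}$ and $J=V$, with $Z(i,j)=1$ iff $j\notin K_i$. Keep all columns and row 0 selected. To query $v$, select row $v$ as well.

- If $K_0\cap K_v\neq\emptyset$, then $Z_0$ has a column of zeros. So $Z_0\le(0)$, and $G$ is lost.
- Otherwise $M_2\le Z_0$ by Lemma 2, and $G$ is won.

In either case the verdict answers the query. Marking or unmarking a node changes one priority. Selecting a rule changes only its priorities with the fixed rules of $Y$, which number $O(1)$. We make deletions before insertions, which preserves acyclicity, and we discard the memory writes made during a query.

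Thus time $\tau$ per change gives $t_u,t_q=O(\tau)$, with $n=2|V|+O(1)$. The quoted bound yields $\tau=\Omega(\log n/\log\log n)$.

The last two arguments show that each of (3) and (4) implies (1). ∎

The proof has a practical consequence. A designer who wants modularity needs an opinion about just one example, since the verdict on $M_2$ then determines the whole policy.

### Meta-programs

In (Antoniou et al. 2000) a theory is encoded by facts such as `defeasible(r, q, [])` and `sup(r, s)`, and a meta-program defines the predicate `defeasibly`. None of the clauses given there mentions more than two rules. We now show how much this restricts the form of defeat.

Regard rule names as a separate sort, which no function symbol takes or returns. Call a meta-program *pairwise* if it contains no particular rule name and each clause has at most two variables of this sort. Other variables, auxiliary predicates, recursion and negation are unrestricted.

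We evaluate programs on their well-sorted ground instances. Kunen's semantics is given by the finite iterates of Fitting's operator (Fitting 1985; Kunen 1987). The well-founded semantics is given by the alternating fixpoint (Van Gelder 1993). A meta-program *defines* $\pi$ if it makes `defeasibly(q)` true for $D_X$ exactly when $X\in\pi$.

**Theorem 7** *Under Kunen's or the well-founded semantics, the only one-sided policies defined by pairwise meta-programs are individual defeat and team defeat.*

*Proof.* The meta-programs of (Antoniou et al. 2000) define these two. For the converse we adapt the two-pebble argument of finite model theory (Immerman 1982).

Call a plain contest *mixed* if every row and every column contains both 0 and 1. Let $X,X'$ be mixed. A *partial isomorphism* is an injection from at most two rules of $X$ to rules of $X'$ that preserves sides and matrix entries. One with fewer than two rules in its domain extends to any further rule. This is because each side has at least two rules, and each rule meets both entries 0 and 1. The same holds from $X'$ to $X$.

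Say that ground atoms *match* if one is the image of the other under a partial isomorphism on its rule names. Let $a$ match $a'$, and take a ground clause with head $a$. It contains at most two rule names. Extending the partial isomorphism to them gives a ground clause with head $a'$, whose body matches the first body atom by atom. This also holds for the facts encoding the theories, and with $X$ and $X'$ exchanged.

Consequently, if two interpretations agree on all matching atoms, so do their images under Fitting's operator. So do the least models of the corresponding reducts, by induction on their construction. Agreement is also preserved at limit stages. Hence matching atoms have equal values in both semantics. Since `defeasibly(q)` matches itself, all mixed contests have the same verdict.

For $k\geq2$, both $M_k$ and $N_k$ are mixed. So either every $M_k$ is won or every $N_k$ is lost. For a one-sided policy, Lemma 2 then gives $\mathit{team}$ or $\mathit{ind}$ respectively. ∎

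Both restrictions are needed. Three rule variables define the one-sided policy "a team of at most two supporters beats all opponents". Two rule variables define the policy "every opponent is beaten by a supporter that has no superior". The latter wins $M_2$ but loses the chain $t_1>s_1>t_2>s_2$, so it is intermediate.

## Quota Logics

We now turn to a family of intermediate policies that has a characterization of its own.

### Quotas

Let one player choose a supporter while another simultaneously chooses an opponent. The first player wins if the supporter beats the opponent. The value of this game is

$$v(X)=\max_x\min_s\sum_{t:\,t>s}x_t=\min_y\max_t\sum_{s:\,t>s}y_s,$$

where $x$ and $y$ range over probability distributions on the rows and columns. The equality is the minimax theorem, and both optima are attained at rational points.

Thus $v(X)\ge c$ means that the supporters can form a panel, with repetitions allowed, such that each opponent is beaten by at least a fraction $c$ of the panel. The *quota policies* are

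$$\pi_{\ge c}=\{X: v(X)\ge c\}\quad(0<c\le1),\qquad \pi_{>c}=\{X:v(X)>c\}\quad(0\le c<1).$$

If $f,g$ witness $X\le X'$, then transporting $x$ along $f$ shows that $v(X)\le v(X')$. So these are one-sided policies. The ends of the scale are

$$\pi_{\ge1}=\mathit{ind},\qquad \pi_{>0}=\mathit{team}.$$

A quota is *proper* if $0<c<1$.

Call a plain contest *regular* if all rows have the same sum and all columns have the same sum. Uniform distributions show that its value is its proportion of 1s. Circulant matrices therefore realize every rational value in $[0,1]$, and distinct thresholds give distinct policies. So there is a continuum of policies.

**Example 2** We have $v(M_k)=1/k$ and $v(N_k)=1-1/k$. Majority defeat, $\pi_{>1/2}$, wins $N_3$ and loses $M_2$.

In a regular contest, counting priorities does not distinguish any rule from the others on its side. This suggests a further postulate.

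*Counting. Regular contests with the same numbers of supporters, opponents and priorities have the same verdict.*

Although it speaks only of regular contests, this postulate determines the form of the policy everywhere.

**Theorem 8** *A one-sided policy satisfies Counting iff it is a quota policy.*

*Proof.* Quota policies satisfy Counting, by the formula for the value of a regular contest.

Conversely, let $\pi$ be one-sided and satisfy Counting. Suppose that $X$ is won and $v(X)\le v(X')$. We show that $X'$ is won. We may assume that both are plain.

Choose rational optimal distributions $y$ on the columns of $X$ and $x$ on the rows of $X'$. Let $m$ be a common denominator of $x$, $y$ and $v(X)$, and put $d=m\,v(X)$. Let $K$ have rows $1,\dots,m$ and a column for each $d$-element set of rows, with entry 1 for membership and 0 otherwise. We claim that

$$X\le K^{\mathsf T}\qquad\text{and}\qquad K\le X'.$$

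For the first comparison, let $g(1),\dots,g(m)$ list each column $s$ of $X$ exactly $my_s$ times. A row $t$ beats $g(j)$ for at most $d$ indices $j$. Let $f(t)$ be a $d$-element set containing those indices.

For the second, let $f(1),\dots,f(m)$ list each row $t$ of $X'$ exactly $mx_t$ times. A column $s$ is beaten by $f(i)$ for at least $d$ indices $i$. Let $g(s)$ consist of $d$ such indices.

Both $K$ and $K^{\mathsf T}$ are regular, with proportion $d/m$ of 1s. Uniform duplication turns each into a regular square matrix of order $m\binom md$. By Counting and Duplication they have the same verdict. So $X'$ is won.

Let $c$ be the infimum of the values of won contests. Then $\pi=\pi_{\ge c}$ if the infimum is attained, and $\pi=\pi_{>c}$ otherwise. Priority ensures that $c$ lies in the permitted range. ∎

The pattern of this proof, with two morphisms separated by an equivalence based on counting, parallels the decomposition of fractional homomorphisms by Butti and Dalmau (2021).

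### Simulation

For a fixed rational threshold, all conclusions of either quota logic can be computed in polynomial time. There are linearly many possible conclusions, and each inference condition is a linear programming test. One might therefore hope to compile these logics into the standard ones.

Following Maher (2012; 2013), a theory $D'$ in a logic $L'$ *simulates* $D$ in $L$ *under addition of rules* if the following holds. For every set $E$ of newly named rules that shares with $D'$ only atoms of $D$, the theories $D+E$ and $D'+E$ have the same conclusions in the language of $D+E$, identifying the main tags of the two logics.

**Theorem 9** *Let $L$ be the blocking or propagating logic of a proper quota. There are theories $D_n$, of size polynomial in $n$, such that every theory that simulates $D_n$ under addition of rules, in any of the four standard logics, has size at least $2^{n^{1/3-o(1)}}$.*

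We use the theorem of Cavalar et al. (2025) that monotone Boolean circuits deciding whether a subgraph of $K_{n,n}$ has a perfect matching have size at least $2^{n^{1/3-o(1)}}$.

Two further ideas come from circuit complexity. Matching separates linear programs from monotone circuits (Oliveira and Pudlák 2019), and undefined inputs can force a computation to be monotone (Ikenmeyer et al. 2019).

*Proof.* Let $c$ be the threshold and let $n>1/c$. Choose a fraction $\alpha=a/m$ with $m=O(n^2)$ and

$$(1-c)\frac{n+1}{n}<\alpha<(1-c)\frac{n}{n-1}.$$

This is possible because the interval lies in $(0,1)$ and has length $(1-c)/(n(n-1))$. Let $C$ be a plain $m\times m$ circulant matrix with $a$ zeros in each row and column.

*Matching as a contest.* For a non-empty set $H$ of edges of $K_{n,n}$, define a plain contest $X_H$. Its rows are the pairs $(e,i)$ with $e\in H$ and $1\le i\le m$. Its columns are the pairs $(z,j)$ with $z$ a vertex and $1\le j\le m$. Put

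$$(e,i)>(z,j)\quad\text{iff}\quad z\in e\ \text{ or }\ C(i,j)=1.$$

If $H$ has a perfect matching, distribute $x$ uniformly over the rows whose edge is in the matching. Each column escapes a fraction $\alpha(n-1)/n<1-c$ of these rows. So $v(X_H)>c$.

If $H$ has no perfect matching, König's theorem gives $n+1$ vertices, no two of them joined in $H$. Distribute $y$ uniformly over their columns. Each row fails to beat a fraction at least $\alpha n/(n+1)>1-c$ of these columns. So $v(X_H)<c$.

*The theories.* Let $D_n$ have rules $(e,i):p_e\Rightarrow q$ for all edges $e$ of $K_{n,n}$ and all $i$, rules $(z,j):\ \Rightarrow\neg q$, and the priorities just described.

Suppose $D'$ simulates $D_n$. Choose atoms $b_e$ occurring in neither theory. For any edge set $H$, let $E_H$ consist of

$$\Rightarrow b_e,\qquad b_e\Rightarrow p_e\qquad\text{for every } e,$$
$$b_e\Rightarrow\neg b_e\qquad\text{for every } e\notin H.$$

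Write $(\oplus,\ominus)$ for $(+\partial,-\partial)$ in a blocking logic, and for $(+\delta,-\sigma)$ in a propagating logic. The inference rules for $\oplus$ and $\ominus$ refer only to $\oplus$, $\ominus$ and $\pm\Delta$.

In both $D_n+E_H$ and $D'+E_H$, the conclusion $\oplus b_e$ is provable iff $e\in H$, and $\ominus b_e$ is never provable. For $e\in H$ this is immediate. For $e\notin H$, a proof of $\oplus b_e$ needs an earlier $\ominus b_e$. A proof of $-\partial b_e$ needs an earlier $+\partial b_e$. And $-\sigma b_e$ is impossible, since the rule $\Rightarrow b_e$ has no superior.

Hence $D_n+E_H$ proves $\oplus p_e$ iff $e\in H$. The opponents of $q$ are always live. So $D_n+E_H$ proves $\oplus q$ iff $H$ has a perfect matching, and the same must hold for $D'+E_H$.

*A monotone circuit.* In $D'+E_H$ the $\pm\Delta$ conclusions do not depend on $H$, and no rule has $\neg b_e$ as an antecedent. Consider a literal $p$ other than the $b_e$ and $\neg b_e$. In a standard logic, the conditions for $\oplus p$ and $\ominus p$ are monotone Boolean formulas in the $\oplus$ and $\ominus$ conclusions about antecedents. These formulas have polynomial size and do not depend on $H$.

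Replace $\oplus b_e$ by the input bit "$e\in H$", and replace $\ominus b_e$ by false. Starting with all the other $\oplus$ and $\ominus$ conclusions false, iterate the formulas for as many rounds as there are conclusions. The result is a monotone circuit of size polynomial in $|D'|+n$, whose output $\oplus q$ decides perfect matching. The bound follows. ∎

### Relationships

Finally we compare the logics of different policies. An inclusion between signed tags means inclusion of the corresponding sets of literals in every theory.

**Theorem 10** *Let $\pi$ and $\rho$ be policies.*

1. $+\Delta\subseteq+\delta_\pi\subseteq+\partial_\pi\subseteq+\sigma_\pi$.
2. *$+\delta_\pi\subseteq+\delta_\rho$ iff $+\delta_\pi\subseteq+\partial_\rho$ iff $\pi\subseteq\rho$.*
3. *$+\partial_\pi\subseteq+\partial_\rho$ iff $\pi=\rho$.*

*Proof.* The inclusion $+\Delta\subseteq+\delta_\pi$ is immediate. Let $\pi\subseteq\rho$. We prove each of the following pairs by simultaneous induction on derivations:

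$$\begin{aligned}
+\delta_\pi&\subseteq+\partial_\rho &\text{and}&& -\sigma_\pi&\subseteq-\partial_\rho,\\
+\delta_\pi&\subseteq+\delta_\rho &\text{and}&& -\sigma_\pi&\subseteq-\sigma_\rho,\\
+\partial_\pi&\subseteq+\sigma_\pi &\text{and}&& -\partial_\pi&\subseteq-\delta_\pi.
\end{aligned}$$

In each pair, the induction hypothesis says that passing from the left tags to the right tags enlarges the sets $App$ and shrinks the sets $Live$. For $\kappa$ a policy or $\mathit{unb}$, this preserves both "$\kappa(App,Live)$" and "not $\kappa(Live,App)$".

Also, $\pi(T,S)$ implies $\rho(T,S)$, which implies $\mathit{unb}(T,S)$. In each positive inclusion the condition $\kappa$ stays fixed or moves forwards along these implications. In each negative inclusion it stays fixed or moves backwards. The requirements on $\Delta$ are unchanged or relaxed. This completes the inductions, and proves part 1 and the sufficiency in part 2.

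If $X\in\pi\setminus\rho$, then both logics of $\pi$ prove $q$ from $D_X$, and neither logic of $\rho$ does. So each inclusion in parts 2 and 3 implies $\pi\subseteq\rho$.

If $X\in\rho\setminus\pi$, add $q\Rightarrow\neg z$ and $\Rightarrow z$ to $D_X$. Under $\pi$ we obtain $-\partial q$ and then $+\partial z$. Under $\rho$ we obtain $+\partial q$ and then $-\partial z$. So the inclusion in part 3 also implies $\rho\subseteq\pi$. ∎

Thus lowering the quota strictly strengthens the propagating logic, while the blocking logics are pairwise incomparable.

Our results relate to the closest earlier work as follows.

- The inclusion theorems of (Antoniou et al. 2000; Billington et al. 2010; Governatori and Maher 2017) concern team and individual defeat. Theorem 10 uses the same kind of induction, and its last step follows Example 2 of the first of these papers. It covers all policies and gives exact conditions.
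- The linear-time algorithm of Maher (2001) concerns team defeat. Theorem 4 shows that constant-time bookkeeping for changing priorities is impossible for every non-standard policy.
- Postulates for lifting a preference from rules to sets of rules have been studied in structured argumentation (Maly and Wallner 2021). There the sets are the components of two arguments, whereas ours are alternative reasons for two conclusions.
- Matt and Toni (2008) measure the strength of an abstract argument by the value of a zero-sum game. Their game is different, and is chosen as a definition. In Theorem 8 the game value is forced by postulates.

## Conclusion

The choice between individual and team defeat is a choice between the least and greatest of a continuum of policies, all giving coherent and consistent logics. Modularity, one-pass evaluation in subquadratic memory, and constant-time updating each select exactly these two. Among one-sided policies, so does definability by pairwise meta-programs, while the Counting postulate selects the quotas. The proper rational quotas give tractable logics that the standard ones cannot simulate in polynomial size under addition of rules.

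Two questions remain open. Our lower bounds do not exclude an intermediate policy with linear-time inference when the whole theory is fixed and held in memory. Nor have we classified the pairwise policies that are not one-sided.
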